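# The Privacy Funnel of a Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy funnel (PF) describes how much of a data variable can be released for a given leakage about a correlated secret. For a continuous source with finite mutual information, its usual formulation is identically zero. We show that the PF curves of finer and finer discretizations nevertheless converge when utility is measured from full disclosure. The limit $L(h)$ is the least leakage of a release that determines the data up to $h$ nats of entropy. We then find the sharp high-privacy law of this curve for jointly Gaussian sources. If the nonzero canonical correlations are $\rho_1,\dots,\rho_d<1$, then
$$\log\frac1{L(h)}\sim\frac{\pi}{e}\,A_d\Big(\prod_{i=1}^d\sqrt{1-\rho_i^4}\,\operatorname{arcosh}\rho_i^{-2}\Big)^{1/d}e^{2h/d}\qquad(h\to\infty).$$
The constant $A_d$ depends only on $d$ and lies between Hermite's constant and the linear programming bound for sphere packing. In particular $A_1=1$, $A_8=2$ and $A_{24}=4$. The exponent is attained in these dimensions by explicit mechanisms built from $\mathbb Z$, $E_8$ and the Leech lattice.

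## I. Introduction

Data that are worth publishing are usually correlated with something that should stay private. In the model of [1], a variable $X$ is correlated with a secret $S$, and a mechanism that sees only $X$ produces a release $Y$. Thus
$$S\longleftrightarrow X\longrightarrow Y$$
is a Markov chain. The privacy funnel [2] is the resulting tradeoff
$$\mathrm{PF}(R)=\inf_{P_{Y|X}}\{I(S;Y):\ I(X;Y)\ge R\}.\tag{1}$$

On finite alphabets, problem (1) is nonconvex and NP-hard [3]. Numerical methods include greedy merging [2], Douglas–Rachford splitting [4], and the alternating expectation minimization (AEM) algorithm of Chen et al. [5]. The last paper closes by asking for an extension to continuous scenarios.

Such an extension first needs a meaningful quantity to compute. For a scalar Gaussian pair, exact privacy allows no disclosure, whereas any positive leakage allows infinite disclosure [6]. Other work on continuous data restricts the mechanism, for example to additive Gaussian noise [7], [8]. The unrestricted PF has therefore had no counterpart of the Gaussian information bottleneck [9].

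Two neighbouring lines of work bear on the question. Reducing a Gaussian vector modulo a fine lattice makes it almost independent of a correlated observer [10], [11]. This gives a mechanism but no converse. Gaussian channels with discrete inputs have been studied under a cardinality constraint [12], [13] and, at low signal-to-noise ratio, under an entropy constraint [14]. Those problems concern one discrete law, while a privacy mechanism must split the whole prior into such laws.

In this paper we start from the form of the constraint used in [5], which bounds the equivocation $H(X|Y)$. We prove that this form has a continuum limit, and that every finite mechanism lifts to the continuous source with a controlled loss. Our main result, Theorem 3, determines the doubly exponential decay of the limit for Gaussian sources, including its constant. The converse covers all mechanisms. To our knowledge, neither such a converse nor the constant was known, even for scalars. Plain modulo reduction turns out to be strictly suboptimal for every scalar Gaussian pair.

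Both halves of the proof diagonalize the map $\psi\mapsto\mathbb E[\psi(X)|S]$. The principal inertia components [15] do this on $L^2(P_X)$. We use $L^2(dx)$ instead, because the transition probabilities of a mechanism must stay bounded even where the prior is small.

## II. Problem Formulation

All variables take values in standard Borel spaces, and logarithms are natural. Let $\mu_y$ be the law of $X$ given $Y=y$, and define
$$H(X|Y)=\mathbb E\big[-\log\mu_Y(\{X\})\big]\in[0,\infty].$$
If this is finite, then $\mu_Y$ is almost surely discrete and $H(X|Y)$ is its mean Shannon entropy. It is the rate of the private message that a holder of $Y$ needs in order to recover $X$ exactly. We study
$$L(h)=\inf_{P_{Y|X}}\{I(S;Y):\ H(X|Y)\le h\}.\tag{2}$$

For finite $X$ we have $L(h)=\mathrm{PF}(H(X)-h)$. The constraint $\sum_{i,j}u_{ij}\log w_{ij}\ge\hat R$ of [5] is the constraint in (2), with $h=-\hat R$.

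Fourier transforms are $\hat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}\,\nu(dx)$. A full-rank lattice $\Gamma\subset\mathbb R^d$ has covolume $|\Gamma|$ and dual $\Gamma^*$.

## III. The Equivocation Model and Its Equivalence with Fine Discretizations

We use two standard facts [16]. Mutual information is the supremum of its values over finite quantizations, and it is lower semicontinuous in total variation.

**Theorem 1.** *Suppose $I(S;X)<\infty$. Let $S_n$ and $X_n$ be finite-valued functions of $S$ and $X$, with privacy funnel $\mathrm{PF}_n$. Put $\epsilon_n=I(S;X)-I(S_n;X_n)$.*

1. *Every mechanism $Y$ for $X_n$ lifts to a mechanism $Y'$ for $X$ with $H(X|Y')=H(X_n|Y)$ and $I(S;Y')\le I(S_n;Y)+\epsilon_n$.*
2. *If $\epsilon_n\to0$, then $\mathrm{PF}_n(H(X_n)-h)\to L(h)$ for every $h\ge0$.*
3. *If $P_X$ has no atoms, then $\mathrm{PF}(R)=0$ for every $R$.*

*Proof.* 1) Represent $X=\Phi(X_n,U)$, with $U$ uniform on $[0,1]$ and independent of $X_n$. Draw $U$ from its conditional law given $X$, draw $Y$ from $X_n$ with fresh randomness, and put $Y'=(Y,U)$. Then $U$ is independent of $(X_n,Y)$. Given $Y'$, the variables $X$ and $X_n$ determine each other, so the equivocations agree. Moreover,
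$$I(S;X)-I(S;Y')=I(S,U;X_n|Y)\ge I(S_n;X_n|Y)=I(S_n;X_n)-I(S_n;Y).$$

2) Part 1 shows that the lower limit is at least $L(h)$. For the upper limit, fix $Y$ with $H(X|Y)\le h$. Let $J$ be the rank of $X$ among the atoms of $\mu_Y$, in order of decreasing mass, with ties broken by a fixed Borel order. Since $\mu_Y(\{X\})\le1/J$, we have $\mathbb E\log J\le h$, and hence $H(J)<\infty$.

Draw $\tilde S$ from $P_{S|X_n}$, independently of $(X,Y)$ given $X_n$. Then $\tilde S\leftrightarrow X_n\to Y$ is a Markov chain and $H(X_n|Y)\le h$. Therefore
$$\mathrm{PF}_n(H(X_n)-h)\le I(\tilde S;Y)=I(S;X_n)-I(\tilde S,Y;J)+I(Y;J).$$
Also $D(P_{SXY}\Vert P_{\tilde SXY})=I(S;X|X_n)\le\epsilon_n$. By Pinsker's inequality and lower semicontinuity, the upper limit of the right side is at most $I(S;X)-I(S;J|Y)=I(S;Y)$.

3) Choose quantizations with $\epsilon_n\to0$ and apply part 1 to a constant $Y$. The lifted release leaks at most $\epsilon_n$. Its posteriors are finitely supported, hence singular with respect to $P_X$, so $I(X;Y')=\infty$. ∎

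Thus $L$ is the curve to which the finite problems converge, and part 1 turns an AEM output into a mechanism for the continuous source.

## IV. The Gaussian Privacy Funnel

### A. A Packing Constant

A *design* is a lattice $\Gamma\subset\mathbb R^d$ together with a finitely supported probability measure $\alpha=\sum_j\alpha_j\delta_{x_j}$ on $\mathbb R^d/\Gamma$, with distinct $x_j$, such that
$$\hat\alpha(\xi)=0\quad\text{for all }\xi\in\Gamma^*\text{ with }0<|\xi|<1.$$
Designs are weighted periodic versions of the stealthy configurations of statistical physics, whose relation to dense dual lattices is known [17]. Define
$$\eta_d=\inf_{(\Gamma,\alpha)}\big(H(\alpha)-\log|\Gamma|\big),\qquad A_d=e^{-2\eta_d/d}.$$
Let $\gamma_d$ be Hermite's constant, the largest squared minimum distance of a lattice of covolume one. Let $V_d$ be the volume of the unit ball.

**Theorem 2.** *Let $f$ be real and even, with $f$ and $\hat f$ continuous and $O((1+|x|)^{-d-1})$. Suppose $f(0)=\hat f(0)=1$, $\hat f\ge0$, and $f(x)\le0$ for $|x|\ge r$. Then $\gamma_d\le A_d\le r^2$. Consequently,*
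$$V_d^{-2/d}\le A_d\le4V_d^{-2/d},\qquad A_1=1,\quad A_8=2,\quad A_{24}=4.$$

*Proof.* Take $\Gamma^*$ with minimum distance one and covolume $\gamma_d^{-d/2}$, and take $\alpha=\delta_0$. This design gives $A_d\ge\gamma_d$.

The upper bound is the argument of Cohn and Elkies [18], with space and frequency interchanged. For any design, Poisson summation gives
$$r^{-d}\sum_j\alpha_j^2\le\sum_{j,j'}\alpha_j\alpha_{j'}\sum_{g\in\Gamma}r^{-d}\hat f\Big(\frac{x_j-x_{j'}+g}{r}\Big)=\frac1{|\Gamma|}\sum_{\xi\in\Gamma^*}f(r\xi)|\hat\alpha(\xi)|^2\le\frac1{|\Gamma|}.$$
Since $\sum_j\alpha_j^2\ge e^{-H(\alpha)}$, we obtain $\eta_d\ge-d\log r$.

The self-convolution of the indicator of a centred ball of volume one is admissible with $r=2V_d^{-1/d}$. The Minkowski–Hlawka theorem gives $\gamma_d\ge V_d^{-2/d}$ [19]. Admissible radial Schwartz functions exist with $r^2=2$ for $d=8$ [20] and with $r^2=4$ for $d=24$ [21]. The lattices $\mathbb Z$, $E_8$ and Leech give the matching lower bounds. ∎

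The converse will need a version of the definition that tolerates small Fourier coefficients. Write $H_b$ for the binary entropy function.

**Lemma 1.** *Let $\ell,\omega>0$ and $0<\epsilon\le1/2$. Let $\nu$ be a discrete probability measure on $\mathbb R^d$ with $\sum_{\xi\in\Xi}|\hat\nu(\xi)|<\epsilon$, where $\Xi=\{\xi\in\ell^{-1}\mathbb Z^d:0<|\xi|<\omega\}$. Then*
$$H(\nu)\ge\eta_d+d\log(\ell\omega)-H_b(\epsilon)-\epsilon d\log\lceil2\ell\omega\rceil.$$

*Proof.* By conditioning on increasing finite sets of atoms, we may assume finite support. Reduce $\nu$ modulo $\ell\mathbb Z^d$. This preserves the coefficients on $\Xi$ and does not increase the entropy.

Put $n=\lceil2\ell\omega\rceil$. On the grid $(\ell/n)\mathbb Z^d/\ell\mathbb Z^d$, define
$$\nu'(\{x\})=n^{-d}\Big(1-\epsilon^{-1}\sum_{\xi\in\Xi}\hat\nu(\xi)e^{2\pi i\xi\cdot x}\Big)\ge0.$$
The frequencies in $\Xi\cup\{0\}$ give distinct characters of this grid. Hence $\nu'$ is a probability measure and $\hat\nu'=-\hat\nu/\epsilon$ on $\Xi$. After dilation by $\omega$, the measure $\alpha=(\nu+\epsilon\nu')/(1+\epsilon)$ is a design with lattice $\ell\omega\mathbb Z^d$. Thus
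$$\eta_d+d\log(\ell\omega)\le H(\alpha)\le H(\nu)+\epsilon d\log n+H_b(\epsilon).\qquad∎$$

### B. Spectral Form of the Source

Let $(S,X)$ be jointly Gaussian vectors with $0<I(S;X)<\infty$. In canonical coordinates they consist of $d\ge1$ independent pairs $(S_i,X_i)$ with correlations $\rho_i\in(0,1)$, together with components that are independent of everything else.

These extra components do not affect $L$. Those of $X$ can be released at no cost, and a mechanism that uses them is just a randomized mechanism for the remaining coordinates. We therefore discard them.

Put $a_i=\operatorname{arcosh}\rho_i^{-2}$, so that $\tanh a_i=\sqrt{1-\rho_i^4}$. Since $L$ is invariant under rescaling, we take $X_i$ centred with variance $(2\pi^2a_i\tanh a_i)^{-1}$. Let $p(x)$ and $p(x|s)$ be the prior and conditional densities. The differential entropy $h_X$ of $X$ then satisfies
$$e^{-2h_X/d}=\frac\pi e\Big(\prod_ia_i\tanh a_i\Big)^{1/d}.\tag{3}$$

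Consider the harmonic oscillator
$$\mathcal H=-\frac{\nabla^2}{4\pi^2}+\pi^2\sum_ia_i^2x_i^2 .$$
Its eigenfunctions $\varphi_k$, $k\in\mathbb Z_{\ge0}^d$, are products of Hermite functions in the variables $\pi\sqrt{2a_i}\,x_i$. They form a real orthonormal basis of $L^2(dx)$, with eigenvalues $E_k=\sum_ia_i(k_i+\frac12)$. The norms $\|\varphi_k\|_1$, $\|\varphi_k\|_\infty$ and $\|\nabla\varphi_k\|_\infty$ grow at most polynomially in $E_k$ [22]. The number of eigenvalues below $E$ grows polynomially in $E$.

**Lemma 2.** *There is a constant $\kappa>0$ such that*
$$\mathbb E\big[p(x|S)\,p(x'|S)\big]=\kappa\sum_ke^{-E_k}\varphi_k(x)\varphi_k(x'),$$
*and the series converges uniformly.*

*Proof.* Both sides factor, so let $d=1$. The left side is the joint density of two conditionally independent copies of $X$ given $S$. These are jointly Gaussian with correlation $\rho^2=1/\cosh a$. In the variables $y=\pi\sqrt{2a}\,x$ and $y'=\pi\sqrt{2a}\,x'$, their density is proportional to
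$$\exp\Big(-\frac{(y^2+y'^2)\cosh a-2yy'}{2\sinh a}\Big).$$
By Mehler's formula [22], this is a constant multiple of $\sum_ke^{-ak}\varphi_k(x)\varphi_k(x')$. Uniform convergence follows from the bounds above. ∎

Fix $\theta\in(0,\frac12)$ and let $\omega\to\infty$. A quantity is *negligible* if it is $O(\omega^{-n})$ for every $n$. For a fixed window $w\in C_c^\infty(\mathbb R^d)$, a *packet of frequency $\xi$* is a function
$$F(x)=w\Big(\frac{x-z}{\ell}\Big)e^{2\pi i\xi\cdot x},\qquad\omega^{-1/2}\le\ell\le\omega^{1/2},\quad|z|\le\omega^{1/2}.$$
Constants may depend on the source, on $\theta$, and on fixed windows and designs. They do not depend on $z$, $\ell$, $\xi$ or the mechanism.

**Lemma 3.** *For every $n$, a packet satisfies the following bounds.*

- *(a) If $|\xi|\ge\omega$ and $E_k\le(1-\theta)\omega^2$, then $|\langle F,\varphi_k\rangle|\le C_n|\xi|^{-n}$.*
- *(b) If $|\xi|\le\omega$ and $E_k>(1+\theta)\omega^2$, then $|\langle F,\varphi_k\rangle|\le C_nE_k^{-n}$.*

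*Proof.* Put $\Omega=\max(\omega,|\xi|)$. Appendix A shows that, for every $j$,
$$\big|E_k-|\xi|^2\big|^j\,|\langle F,\varphi_k\rangle|\le C_j\,\Omega^{3j/2+d/4}.\tag{4}$$
In case (a), $\Omega=|\xi|$ and $|\xi|^2-E_k\ge\theta|\xi|^2$. In case (b), $\Omega\le E_k^{1/2}$ and $E_k-|\xi|^2\ge\theta E_k/2$. Take $j$ large. ∎

### C. Mechanism Derivation and Implementation

Fix a design with $H(\alpha)-\log|\Gamma|\le\eta_d+\theta$. Let $dt$ be the uniform probability measure on the torus $\mathbb R^d/\omega^{-1}\Gamma$. For $t$ in this torus, put
$$\Lambda_t=\frac{|\Gamma|}{\omega^d}\sum_j\sum_{g\in\Gamma}\alpha_j\,\delta_{t+(x_j+g)/\omega}.$$
The average $\int\Lambda_t\,dt$ is Lebesgue measure. Fix $\chi_0\in C_c^\infty$ with values in $[0,1]$, equal to one on the unit ball. Define
$$\chi(x)=(1-\omega^{-4})\,\chi_0(x/\sqrt\omega),\qquad m_t=\chi\cdot(\Lambda_t-dx),$$
$$c_k(t)=\int\varphi_k\,dm_t,\qquad b_t=\sum_{E_k\le(1-\theta)\omega^2}c_k(t)\,\varphi_k.$$
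The function $b_t$ collects the low modes of $m_t$, which are the ones the secret can detect. The mechanism will cancel them exactly.

Poisson summation and the design property give
$$|c_k(t)|\le\sum_{\xi\in\omega\Gamma^*,\ |\xi|\ge\omega}|\widehat{\chi\varphi_k}(\xi)|.$$
By Lemma 3(a), $\|b_t\|_\infty$ and $\|\nabla b_t\|_\infty$ are negligible, uniformly in $t$. In particular $|b_t|\le\omega^{-4}\le1-\chi$ for large $\omega$. Also $\int b_t(x)\,dt=0$. Hence the following procedure is well defined, with $\delta=e^{-\omega^2}$.

> **Algorithm 1: Corrected modulo mechanism**
>
> **Input:** $x\in\mathbb R^d$.
>
> 1. Draw $B\in\{0,1\}$ with $P(B=0)=\chi(x)$.
> 2. If $B=0$, draw $j$ with probability $\alpha_j$, set $T=x-x_j/\omega\bmod\omega^{-1}\Gamma$, and draw $U$ uniformly from $[0,1)^d$.
> 3. If $B=1$, draw $T$ with density $1-b_t(x)/(1-\chi(x))$, and let $U$ be the fractional part of $x/\delta$.
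>
> **Return** $Y=(T,U)$. The bit $B$ is not released.

**Lemma 4.** *For large $\omega$, Algorithm 1 satisfies*
$$I(S;Y)\le e^{-(1-2\theta)\omega^2},\qquad H(X|Y)\le h_X+d\log\omega+\eta_d+2\theta.$$

*Proof.* The joint law of $(X,T)$ is $p\chi\,\Lambda_t(dx)\,dt$ on $\{B=0\}$ and $p\,(1-\chi-b_t)\,dx\,dt$ on $\{B=1\}$. Conditioning on $S=s$ replaces $p$ by $p(\cdot|s)$.

*Leakage.* With $G=p(\cdot|s)(1-\chi-b_t)$, the density of $Y$ given $S=s$ is
$$q(t,u|s)=\int p(x|s)\chi(x)\,\Lambda_t(dx)+\delta^d\sum_{n\in\mathbb Z^d}G(\delta(n+u)).$$
The function $G$ is a translate of a fixed Gaussian, multiplied by a bounded function with bounded gradient. So the Riemann sum equals $\int G+O(\delta)$, uniformly in $s,t,u$. Thus
$$q(t,u|s)=1+D_t(s)+O(\delta),\qquad D_t(s)=\int p(x|s)\,(m_t-b_t\,dx)(dx).$$
By Lemma 2 and the choice of $b_t$,
$$\mathbb E\,D_t(S)^2=\kappa\sum_{E_k>(1-\theta)\omega^2}e^{-E_k}c_k(t)^2\le\omega^{O(1)}e^{-(1-\theta)\omega^2}.$$
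Here we used that $m_t$ has total variation $O(\omega^{d/2})$. The first claim follows from
$$I(S;Y)\le\mathbb E\iint q\log q\,dt\,du\le\mathbb E\iint(q-1)^2\,dt\,du.$$

*Equivocation.* We have
$$H(X|Y)\le H(B)+P(B=1)\,H(\lfloor X/\delta\rfloor\mid B=1)+P(B=0)\,H(X\mid T,B=0).$$
For large $\omega$, $\omega^{-4}\le P(B=1)\le2\omega^{-4}$. Hence $\mathbb E[|X|^2\mid B=1]=O(\omega^4)$, which gives $H(\lfloor X/\delta\rfloor\mid B=1)=O(\omega^2)$. The first two terms therefore tend to zero.

Given $T=t$ and $B=0$, an atom $x$ has probability $p(x)\chi(x)\Lambda_t(\{x\})/Z_t$. The normalizer $Z_t=\int p\chi\,d\Lambda_t$ is a Riemann sum and tends to one uniformly in $t$. The third term equals
$$-\int p\chi\log(p\chi)\,dx+P(B=0)\big(H(\alpha)-\log|\Gamma|+d\log\omega\big)+\int Z_t\log Z_t\,dt.$$
The first integral, with its sign, tends to $h_X$, and the last tends to zero. This proves the second claim. ∎

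### D. Converse Analysis

We first show that, under small leakage, the measure $\mu_Y/p$ agrees with Lebesgue measure on all packets of frequency at most $\omega$.

**Lemma 5.** *If $I(S;Y)\le e^{-(1+2\theta)\omega^2}$, then for every packet $F$ with $|\xi|\le\omega$ the quantity*
$$\mathbb E\Big|\int\frac Fp\,d\mu_Y-\int F\,dx\Big|$$
*is negligible.*

*Proof.* Let $G$ be the projection of $F$ onto the modes with $E_k\le(1+\theta)\omega^2$. The posteriors average to $p\,dx$, so $F-G$ contributes at most $2\|F-G\|_1$. This is negligible by Lemma 3(b).

For $G$, define
$$g(s)=\kappa^{-1}\sum_{E_k\le(1+\theta)\omega^2}e^{E_k}\langle F,\varphi_k\rangle\int p(x|s)\varphi_k(x)\,dx.$$
Lemma 2 gives
$$p(x)\,\mathbb E[g(S)|X=x]=\mathbb E[p(x|S)g(S)]=G(x),\qquad\mathbb E|g(S)|^2\le\kappa^{-1}e^{(1+\theta)\omega^2}\|F\|_2^2.$$
By the Markov property, $\int(G/p)\,d\mu_Y-\int G=\mathbb E[g(S)|Y]-\mathbb Eg(S)$.

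Let $q$ be the density of $P_{SY}$ with respect to $P_S\times P_Y$. Both laws have the same $S$-marginal, and $\int(\sqrt q-1)^2\,d(P_S\times P_Y)\le I(S;Y)$. The Cauchy–Schwarz inequality yields
$$\mathbb E\big|\mathbb E[g(S)|Y]-\mathbb Eg(S)\big|\le\int|g|\,|\sqrt q-1|\,(\sqrt q+1)\,d(P_S\times P_Y)\le2\sqrt{\mathbb E|g(S)|^2\,I(S;Y)}.$$
The right side is at most $\omega^{O(1)}e^{-\theta\omega^2/2}$. ∎

**Lemma 6.** *For large $\omega$, every mechanism with $I(S;Y)\le e^{-(1+2\theta)\omega^2}$ satisfies*
$$H(X|Y)\ge h_X+d\log\omega+\eta_d-2\theta.$$

*Proof.* Assume $H(X|Y)<\infty$, so that the posteriors are discrete. Put $\zeta(x)=\mathbb E[-\log\mu_Y(\{X\})\mid X=x]\ge0$. Then $H(X|Y)=\int p\,\zeta$.

Mollifying the indicator of the unit cube gives a probability density $w\in C_c^\infty$ with $\hat w=0$ on $\mathbb Z^d\setminus\{0\}$ and $-\int w\log w\le\theta$. For $\ell=\omega^{-1/2}$ and $|z|\le\log\omega$, set
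$$w_z(x)=\ell^{-d}\,w\Big(\frac{x-z}\ell\Big),\qquad\nu=\frac{w_z}{p}\,\mu_Y,\qquad M=\nu(\mathbb R^d).$$
By Lemma 5, the sum
$$\sum_{\xi\in\ell^{-1}\mathbb Z^d,\ |\xi|<\omega}\big|\hat\nu(\xi)-\mathbf 1\{\xi=0\}\big|$$
has negligible expectation. So it is at most $1/\omega$ with probability at least $1-1/\omega$. On this event $M\ge1-1/\omega$, and Lemma 1 applies to $\nu/M$ with $\epsilon=2/\omega$. Entropy is nonnegative on the complementary event, so
$$\mathbb E\big[M\,H(\nu/M)\big]\ge\eta_d+d\log(\ell\omega)-o(1).\tag{5}$$

Next, $M\le\sup(w_z/p)\le e^{O(\log^2\omega)}$, and $M\log M\le(M-1)(1+\log M)$ for $M\ge1$. Since $\mathbb E|M-1|$ is negligible, $\mathbb E[M\log M]\le o(1)$. On the other hand, the definition of $\nu$ gives
$$\mathbb E\big[M\,H(\nu/M)-M\log M\big]=-\mathbb E\sum_x\nu(\{x\})\log\nu(\{x\})=\int w_z\,(\zeta+\log p-\log w_z)\,dx.$$
We have $-\int w_z\log w_z\le\theta+d\log\ell$. On the support of $w_z$ we also have $\log p=\log p(z)+O(\ell\log\omega)$. Combining these facts with (5) gives, uniformly in $z$,
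$$\int w_z\,\zeta\,dx\ge d\log\omega+\eta_d-\log p(z)-\theta-o(1).$$

Multiply by $p(z)$ and integrate over $|z|\le\log\omega$. On the left, use
$$\int_{|z|\le\log\omega}p(z)\,w_z(x)\,dz\le\big(1+O(\ell\log\omega)\big)\,p(x).$$
On the right, the omitted Gaussian tail is negligible. Therefore
$$\big(1+O(\ell\log\omega)\big)\,H(X|Y)\ge d\log\omega+\eta_d+h_X-\theta-o(1).$$
The claim follows because $\ell\log^2\omega\to0$. ∎

The two estimates match.

**Theorem 3.** *Let $(S,X)$ be jointly Gaussian vectors with $0<I(S;X)<\infty$, and let $\rho_1,\dots,\rho_d$ be their nonzero canonical correlations. Then*
$$\lim_{h\to\infty}e^{-2h/d}\log\frac1{L(h)}=\frac\pi e\,A_d\Big(\prod_{i=1}^d\sqrt{1-\rho_i^4}\,\operatorname{arcosh}\rho_i^{-2}\Big)^{1/d}.\tag{6}$$
*Equivalently, the least equivocation needed for leakage at most $\varepsilon$ is, as $\varepsilon\to0$,*
$$\frac d2\log\log\frac1\varepsilon-\frac d2\log\frac{\pi A_d}{e}-\frac12\sum_{i=1}^d\log(a_i\tanh a_i)+o(1).$$

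*Proof.* By (3), the right side of (6) is $C=e^{-2(h_X+\eta_d)/d}$. Apply Lemma 4 with $d\log\omega=h-h_X-\eta_d-2\theta$. Apply Lemma 6 with $d\log\omega=h-h_X-\eta_d+3\theta$. For all large $h$ we obtain
$$(1-2\theta)\,e^{-4\theta/d}\,C\le e^{-2h/d}\log\frac1{L(h)}\le(1+2\theta)\,e^{6\theta/d}\,C.$$
Let $\theta\to0$. The second statement follows because $L$ is nonincreasing. ∎

## V. Explicit Comparisons

### A. Plain Modulo Reduction

Let $d=1$, let $X$ have unit variance, and release $Y=X\bmod\Delta$, as in [10], [11]. Then $h=H(X|Y)=\frac12\log(2\pi e/\Delta^2)+o(1)$ as $\Delta\to0$.

By its Fourier series, a wrapped Gaussian of variance $\sigma^2$ has divergence $(1+o(1))e^{-4\pi^2\sigma^2/\Delta^2}$ from the uniform law. The leakage is the difference between these divergences at $\sigma^2=1-\rho^2$ and at $\sigma^2=1$. Hence
$$\log\frac1{I(S;Y)}\sim\frac{2\pi}e(1-\rho^2)\,e^{2h}.$$
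The optimal constant (6) is larger by the factor $\frac a2\coth\frac a2$. This factor always exceeds one, and it is unbounded as $\rho\to0$.

| $\rho$ | Modulo constant | Optimal constant |
|---|---|---|
| 0.9 | 0.439 | 0.456 |
| 0.5 | 1.734 | 2.309 |
| 0.1 | 2.288 | 6.123 |

### B. Separate Treatment of Coordinates

If each canonical coordinate is released by its own mechanism, then the leakages add and the equivocations add. By the scalar case of Theorem 3, the best allocation equalizes the $d$ exponents. This gives (6) with $A_d$ replaced by one.

Joint processing therefore multiplies the exponent by $A_d$, which is of order $d$ by Theorem 2. At a given small leakage, it saves $4+o(1)$ bits of equivocation when $d=8$ and $24+o(1)$ bits when $d=24$.

### C. A Quantized Source at Fixed Utility

The same constant governs the original problem (1) on a fine grid.

**Theorem 4.** *Let $d=1$, let $X$ have unit variance, and let $\mathrm{PF}_\Delta$ be the privacy funnel of $(S,\lfloor X/\Delta\rfloor)$. For every $R>0$, as $\Delta\to0$,*
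$$\frac{2\pi^2a\tanh a}{(\lfloor e^R\rfloor+1)^2}-o(1)\le\Delta^2\log\frac1{\mathrm{PF}_\Delta(R)}\le\frac{2\pi^2a\tanh a}{e^{2R}}+o(1).$$

The proof is in Appendix B. The ratio of the two constants tends to one as $R\to\infty$, and also as $R$ increases to $\log N$ for any integer $N\ge2$. So, at fixed $R$, the optimal leakage of a discretized Gaussian is $e^{-\Theta(\Delta^{-2})}$ and depends strongly on the grid. By Theorem 1, fixing $H(X|Y)$ instead removes this dependence in the limit.

## VI. Conclusion

The equivocation form of the privacy funnel is the continuum limit of the finite problem. For Gaussian sources its leakage decays doubly exponentially. The exact exponent is the product of an explicit function of the canonical correlations and a packing constant, and corrected modulo mechanisms attain it.

The result is asymptotic and does not give $L(h)$ at finite $h$. The constant $A_d$ is evaluated here for $d=1,8,24$, and within a factor of four in every dimension. Its remaining values, and the corresponding law for non-Gaussian sources, are left open.

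## Appendix A. The Packet Estimate

With $y=(x-z)/\ell$, differentiation gives
$$(\mathcal H-|\xi|^2)^jF(x)=e^{2\pi i\xi\cdot x}(\mathcal D^jw)(y),$$
where
$$\mathcal D=-\frac{\nabla_y^2}{4\pi^2\ell^2}-\frac{i\,\xi\cdot\nabla_y}{\pi\ell}+\pi^2\sum_{m=1}^da_m^2(z_m+\ell y_m)^2.$$
On the support of $w$, the coefficients of $\mathcal D$ and all their derivatives are $O(\Omega^{3/2})$. Hence
$$\|(\mathcal H-|\xi|^2)^jF\|_2\le C_j\,\Omega^{3j/2}\,\ell^{d/2}\le C_j\,\Omega^{3j/2+d/4}.$$
Taking the inner product with $\varphi_k$ and using the symmetry of $\mathcal H$ proves (4). ∎

## Appendix B. Proof of Theorem 4

In the coordinates of Section IV-B, the cells are $[n\tau,(n+1)\tau)$, where $\tau^2=\Delta^2/(2\pi^2a\tanh a)$.

*1) Achievability.* Put $N=\lfloor e^R\rfloor+1\ge2$ and $\omega=1/(N\tau)$. For $y\in\mathbb Z/N\mathbb Z$, let $m_y$ be the step function whose value on cell $n$ is
$$\chi(n\tau)\big(N\,\mathbf 1\{n\equiv y\}-1\big).$$
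Let $\Pi$ be the projection onto the span $V$ of the modes with $E_k\le(1-\theta)\omega^2$. Poisson summation gives
$$|\langle m_y,\varphi_k\rangle|\le\sup_{0\le z\le\tau}\ \sum_{\xi\in\omega\mathbb Z\setminus\{0\}}\Big|\int\chi(x-z)\,e^{2\pi i\xi x}\varphi_k(x)\,dx\Big|.$$
So $\|\Pi m_y\|_2$ is negligible by Lemma 3(a).

Let $Q$ be the orthogonal projection that averages over cells. For $G\in V$, the Poincaré inequality on each cell gives
$$\|G-QG\|_2^2\le\frac{\tau^2}{\pi^2}\|G'\|_2^2\le4\tau^2\langle\mathcal HG,G\rangle\le(1-\theta)\|G\|_2^2.$$
Thus $\langle\Pi QG,G\rangle\ge\theta\|G\|_2^2$, and $\Pi Q$ has an inverse on $V$ of norm at most $1/\theta$. The step functions $b_y=Q(\Pi Q|_V)^{-1}\Pi m_y$ have negligible supremum norm. They satisfy $\sum_yb_y=0$ and $\Pi b_y=\Pi m_y$.

Since $1+m_y\ge\omega^{-4}$, the formula
$$P(Y=y\mid X=x)=\frac{1+m_y(x)-b_y(x)}N$$
defines a mechanism for the quantized source when $\omega$ is large. As in Lemma 4,
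$$I(S;Y)\le\kappa\,e^{-(1-\theta)\omega^2}\max_y\|m_y-b_y\|_2^2\le\omega^{O(1)}e^{-(1-\theta)\omega^2}.$$
With probability tending to one, $Y=\lfloor X/\tau\rfloor\bmod N$, and this variable is asymptotically uniform. The utility therefore tends to $\log N>R$. Letting $\theta\to0$ proves the first inequality.

*2) Converse.* Fix $\beta\in(e^{-R},1)$ and put $\omega=\beta/\tau$. Choose a Schwartz function $f\ge0$ with $f(0)=1$, with $\hat f$ supported in $(-\beta,\beta)$, and with $K:=\int f<e^R$. For example, take $f=|f_1|^2$, where $\hat f_1$ is a smooth probability density supported in $(-\beta/2,\beta/2)$ and close in $L^2$ to the uniform one.

The Fourier transform of $\mathbf 1_{[0,1]}$ has no zero in $(-1,1)$. So there is a Schwartz function $F_0$, with spectrum in $(-\beta,\beta)$, such that $\int_u^{u+1}F_0=f(u)$ for all $u$. In particular $\int F_0=K$.

Suppose a mechanism for the quantized source leaks at most $e^{-(1+2\theta)\omega^2}$. Let $P_n$ be the probability of cell $n$, and let $u_Y(n)$ be its posterior probability divided by $P_n$. Then $\mathbb Eu_Y(n)=1$, and the utility is $\sum_nP_n\,\mathbb E[u_Y(n)\log u_Y(n)]$.

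For $|n\tau|\le\log\omega$, put $F(x)=\tau^{-1}F_0(x/\tau-n)$. Then
$$\int\frac Fp\,d\mu_Y=\sum_{n'}f(n'-n)\,u_Y(n')\ge u_Y(n).$$
Replacing $F$ by $\chi_0(x-n\tau)F(x)$ changes it negligibly in $L^1$. By Fourier inversion, the new function is a superposition of packets with $|\xi|\le\omega$ and total weight $O(\omega)$. Lemma 5 now shows that $\mathbb E(u_Y(n)-K)^+$ is negligible.

We also have $u_Y(n)\le1/P_n=e^{O(\log^2\omega)}$, and $u\log(u/K)\le(u-K)(1+\log(u/K))$ for $u\ge K$. Hence
$$\mathbb E[u_Y(n)\log u_Y(n)]\le\log K+o(1),$$
uniformly over these cells. The remaining cells contribute at most $\sum_{|n\tau|>\log\omega}P_n\log(1/P_n)=o(1)$.

The utility is thus below $R$ for small $\tau$. Therefore $\mathrm{PF}_\Delta(R)\ge e^{-(1+2\theta)\beta^2/\tau^2}$. Letting $\theta\to0$ and $\beta\downarrow e^{-R}$ proves the second inequality. ∎
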